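# A dichotomy for regular nonlinear conjugate gradient formulas under the strong Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of nonlinear conjugate gradient methods rests on two kinds of sufficient conditions for the parameter $\beta_k$, associated with the Fletcher–Reeves and Polak–Ribière methods. This paper shows that, among regular formulas, there is no third kind. A regular formula depends on the last two gradients, and possibly on the direction of the last step, in a locally Lipschitz and orthogonally invariant way, and it reduces to the linear conjugate gradient formula on quadratics. The six classical formulas are regular. We assume dimension at least three, descent directions, and strong Wolfe parameters with $2\rho+\sigma<1$.

A regular formula gives $\liminf\|g_k\|=0$ on all functions that are bounded below and have Lipschitz gradients if and only if it obeys the Fletcher–Reeves bound or its Dai–Yuan analogue. When level sets are bounded, exactly one further class converges. It consists of the nonnegative formulas that lie strictly below that bound when consecutive gradients coincide. Every other regular formula fails on a coercive $C^\infty$ function of three variables. Imposing the sufficient descent condition changes neither classification.

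**Key words.** conjugate gradient method, strong Wolfe line search, global convergence, necessary and sufficient condition

**AMS subject classifications.** 65K05, 90C30

## 1. Introduction

This paper asks which choices of $\beta_k$ make a conjugate gradient method globally convergent for the problem
$$\min f(x),\qquad x\in R^n. \tag{1.1}$$
Write $g_k$ for the gradient of $f$ at $x_k$. The methods have the form
$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.2}$$
and global convergence means that
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.3}$$
With $y_{k-1}=g_k-g_{k-1}$, the Fletcher–Reeves, Dai–Yuan, conjugate descent, Polak–Ribière, Hestenes–Stiefel, and Liu–Storey formulas are
$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}},$$
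$$\beta_k^{\rm PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}.$$
Many modifications and hybrids have been proposed; see [12].

Most convergence theorems for these methods belong to one of two groups. In the first, $\beta_k$ is bounded in terms of $\beta_k^{\rm FR}$ or $\beta_k^{\rm DY}$, and the level set may be unbounded; see Al-Baali [1], Gilbert and Nocedal [11], and Dai and Yuan [6, 8, 9]. In the second, due to Gilbert and Nocedal [11], $\beta_k$ is nonnegative and is small after a short step (their Property $(*)$), and the level set is bounded. Dai, Han, Liu, Sun, Yin, and Yuan [4] showed that, with the strong Wolfe line search, results of both groups survive without the *sufficient descent condition*
$$-g_k^Td_k\ge c_0\|g_k\|^2\quad\text{for some } c_0>0 \text{ and all } k. \tag{1.4}$$

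The negative results concern particular methods. Powell [15] made the Polak–Ribière method cycle, and related examples are due to Dai [2], Mascarenhas [13], and Diao [10]. The bound $|\beta_k|\le\beta_k^{\rm FR}$ cannot be enlarged by a constant factor [11, 6]. The two examples in [4] show that $\max\{0,\beta_k^{\rm PR}\}$ can fail on an unbounded level set and that $\max\{\beta_k^{\rm PR},-\kappa\}$ can fail on a bounded one for every $\kappa>0$. Dai [3] gave a general sufficient condition on the sequence $\{\beta_k\}$, with an example showing that it is necessary in a certain sense. That condition concerns the numbers produced in a run. It does not decide whether a given formula converges on all functions.

It is therefore natural to ask whether the two groups reflect only the available proofs. We show that they exhaust the convergent formulas in a class that contains the six above. The class consists of the regular formulas of Definition 2.4, and the result holds for $n\ge3$, for descent directions, and for strong Wolfe parameters with $2\rho+\sigma<1$. For a regular formula that depends only on $g_{k-1}$ and $g_k$, it reads as follows.

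- The formula converges without a bounded level set if and only if $|\beta_k|\le\beta_k^{\rm FR}$ identically.
- It converges on bounded level sets if and only if either $|\beta_k|\le\beta_k^{\rm FR}$ identically, or $\beta_k\ge0$ identically and $\beta_k<1$ whenever $g_k=g_{k-1}$.

The main new point is necessity. A violation of the Fletcher–Reeves bound at a single pair of gradients, however slight, can be repeated indefinitely while the iterates move almost along a line. To remain bounded, the iterates must turn around. A negative value of $\beta_k$ lets them reverse in one step, and the value $\beta_k=1$ at equal gradients lets them make a U-turn in many short steps. The second class of convergent formulas is the one that excludes both possibilities.

Section 2 defines the formulas and states the classification. Sufficiency is proved in section 3 and necessity in section 4, which ends with applications. Section 5 discusses the scope of the result.

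## 2. Results for general conjugate gradient formulas

We use the usual hypotheses on the objective function.

**Assumption 2.1.** *The function $f$ is bounded below on $\mathcal L=\{x: f(x)\le f(x_1)\}$, and it has a Lipschitz continuous gradient on a neighborhood of $\mathcal L$.*

**Assumption 2.2.** *The set $\mathcal L$ is bounded.*

The step-lengths $\lambda_k>0$ satisfy the strong Wolfe conditions
$$f(x_{k+1})\le f(x_k)+\rho\lambda_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{2.1}$$
with fixed parameters
$$\rho>0,\qquad \sigma\ge0,\qquad 2\rho+\sigma<1. \tag{2.2}$$
This includes the customary values $\rho=10^{-4}$ and $\sigma\le0.9$. A step is *exact* if $g_{k+1}^Td_k=0$. A *run* is an infinite sequence (1.2) that satisfies (2.1) and $g_k^Td_k<0$ for all $k$. For a run, put
$$s_k=x_{k+1}-x_k,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad a_k=-g_k^Tu_k,\qquad \ell_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}.$$
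We call $a_k$ the *slope*. Conditions (2.1) say that $f(x_k)-f(x_{k+1})\ge\rho\|s_k\|a_k$ and $|\ell_{k+1}|\le\sigma$.

The first part of the next lemma is Zoutendijk's condition, and the second is Theorem 2.3 of [4]. Both are stated in [4] for $0<\rho<\sigma<1$. They apply here because (2.1) remains true when $\sigma$ is increased.

**Lemma 2.3** (see [4]). *Under Assumption 2.1, every run satisfies $\sum a_k^2<\infty$. If (1.3) fails, then also $\sum\|g_k\|^4/\|d_k\|^2<\infty$.*

**Definition 2.4.** A *gradient formula* and a *direction formula* have, respectively, the forms
$$\beta_k=\psi(g_{k-1},g_k,0)\,\beta_k^{\rm FR}\qquad\text{and}\qquad\beta_k=\psi(g_{k-1},g_k,\ell_k)\,\beta_k^{\rm CD}.$$
Here $\psi(v,w,\ell)$ is defined for nonzero $v,w\in R^n$ and $\ell\in I$, where $I=\{0\}$ for a gradient formula and $I=[-\sigma,\sigma]$ for a direction formula. A formula of either form is *regular* if

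1. $\psi$ is locally Lipschitz continuous;
2. $\psi(Qv,Qw,\ell)=\psi(v,w,\ell)$ for every orthogonal matrix $Q$;
3. $\psi(v,w,0)=1$ whenever $v^Tw=0$.

The third condition makes the method reduce to the linear conjugate gradient method on strictly convex quadratics with exact steps. Put
$$h(v,w)=1-v^Tw/\|w\|^2.$$
Then FR and PR are the gradient formulas with $\psi=1$ and $\psi=h$. CD, DY, LS, and HS are the direction formulas with $\psi=1$, $1/(1-\ell)$, $h$, and $h/(1-\ell)$. Maxima, minima, and affine combinations of regular formulas of the same form are regular, and so are their positive parts.

Define the set of *transitions* and their *gain* by
$$\mathcal T=\{(v,w,\ell):\ \ell\in I,\ 1+\ell\psi(v,w,\ell)>0\},\qquad R=\frac{\psi}{1+\ell\psi}.$$
We write $\psi_k$ and $R_k$ for their values at iteration $k$. For a gradient formula, $R=\psi$.

**Lemma 2.5.** *Consider a direction formula, or a gradient formula all of whose steps are exact. If $d_{k-1}$ is a descent direction, then*
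$$d_k=-g_k+\frac{\psi_k\|g_k\|^2}{a_{k-1}}u_{k-1},\qquad -g_k^Td_k=(1+\ell_k\psi_k)\|g_k\|^2. \tag{2.3}$$
*Thus $d_k$ is a descent direction if and only if $(g_{k-1},g_k,\ell_k)\in\mathcal T$, and in that case*
$$\frac1{a_k^2}=\frac{R_k^2}{a_{k-1}^2}+\frac{1-\ell_k^2R_k^2}{\|g_k\|^2}. \tag{2.4}$$

*Proof.* With exact steps we have $\beta_k^{\rm FR}=\beta_k^{\rm CD}$, so it suffices to treat direction formulas. Relations (2.3) follow from the definitions and from $g_k^Tu_{k-1}=-\ell_ka_{k-1}$. They give
$$\|d_k\|^2=(1+2\ell_k\psi_k)\|g_k\|^2+\psi_k^2\|g_k\|^4/a_{k-1}^2.$$
Dividing by $(g_k^Td_k)^2$ yields (2.4). □

**Definition 2.6.** A regular formula is of *type F* if $|R|\le1$ on $\mathcal T$. It is of *type P* if $R\ge0$ on $\mathcal T$ and $R(v,v,\ell)<1$ whenever $(v,v,\ell)\in\mathcal T$.

For gradient formulas these are the two alternatives described in section 1. For direction formulas, type F means that on $\mathcal T$
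$$-\frac{1-\ell_k}{1+\ell_k}\,\beta_k^{\rm DY}\le\beta_k\le\beta_k^{\rm DY},$$
and type P means that, on $\mathcal T$, $\psi\ge0$ and $\psi(v,v,\ell)<1/(1-\ell)$. The triples $(v,v,\ell)$ arise as limits of short steps with small slope.

**Theorem 2.7.** *Let $n\ge3$, let (2.2) hold, and consider a regular formula.*

(i) *Every run on every function satisfying Assumption 2.1 has property (1.3) if and only if the formula is of type F.*

(ii) *Every run on every function satisfying Assumptions 2.1 and 2.2 has property (1.3) if and only if the formula is of type F or of type P.*

*Both statements remain true if only $C^\infty$ functions, or only runs satisfying (1.4), are admitted.*

The theorem follows from Theorems 3.1, 3.2, and 4.5.

## 3. Global convergence

Both proofs in this section argue by contradiction. If (1.3) fails, there is $\gamma>0$ such that
$$\|g_k\|\ge\gamma\quad\text{for all }k. \tag{3.1}$$
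The first theorem uses the arguments of [1, 4, 9] and is included for completeness.

**Theorem 3.1.** *Under Assumption 2.1, every run of a formula of type F satisfies (1.3).*

*Proof.* Suppose that (3.1) holds. For a direction formula, (2.4) gives $a_k^{-2}\le a_{k-1}^{-2}+\gamma^{-2}$. Hence $\sum a_k^2=\infty$, contrary to Lemma 2.3.

For a gradient formula, let $\xi_k=-g_k^Td_k/\|g_k\|^2>0$. Then $\xi_1=1$ and $\xi_k=1+\psi_k\ell_k\xi_{k-1}\le1+\sigma\xi_{k-1}$, so $\xi_k\le1/(1-\sigma)$. Squaring $d_k+g_k=\beta_kd_{k-1}$ and using $|\beta_k|\le\beta_k^{\rm FR}$, we obtain
$$\frac{\|d_k\|^2}{\|g_k\|^4}\le\frac{\|d_{k-1}\|^2}{\|g_{k-1}\|^4}+\frac{2}{(1-\sigma)\gamma^2}.$$
Therefore $\sum\|g_k\|^4/\|d_k\|^2=\infty$, again contrary to Lemma 2.3. □

For gradient formulas, the next proof is a version of the argument in [11, 4]. For direction formulas, $\beta_k$ need not be bounded without (1.4), so Property $(*)$ is unavailable. We show instead that the slopes are summable.

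**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, every run of a formula of type P satisfies (1.3).*

*Proof.* Suppose that (3.1) holds. The gradients are bounded on $\mathcal L$, so $\gamma\le\|g_k\|\le\bar\gamma$ for some $\bar\gamma$.

Since $\beta_k\ge0$, the vectors $u_{k-1}$ and $u_k$ lie in a common half-plane bounded by the line spanned by $g_k$. Their angles with the hyperplane $g_k^\perp$ have sines $|\ell_k|a_{k-1}/\|g_k\|$ and $a_k/\|g_k\|$. Hence
$$\|u_k-u_{k-1}\|\le\frac{\pi}{2\gamma}(a_{k-1}+a_k).$$
Let $D$ be the diameter of $\mathcal L$. Summation by parts gives
$$\sum_{k=1}^N\|s_k\|=u_N^T(x_{N+1}-x_1)-\sum_{k=2}^N(u_k-u_{k-1})^T(x_k-x_1)\le D\Big(1+\frac\pi\gamma\sum_{k=1}^Na_k\Big). \tag{3.2}$$

Consider first a gradient formula. By continuity and compactness, $\beta_k$ is bounded, and there are $\theta<1$ and $\delta>0$ such that $\beta_k\le\theta$ whenever $\|s_{k-1}\|\le\delta$. By Lemma 2.3, the right side of (3.2) is $O(\sqrt N)$. Thus only $O(\sqrt N)$ of the first $N$ steps are longer than $\delta$. Lemma 2.3 also gives $\|d_k\|\to\infty$, and so $\|d_k\|\le(\beta_k+o(1))\|d_{k-1}\|$. Multiplying these inequalities shows that $\|d_N\|\to0$, which is a contradiction.

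Now consider a direction formula. If $(v,v,\ell)\in\mathcal T$, then $0\le R<1$, and so
$$1+\ell\psi=(1-\ell R)^{-1}>1/2.$$
Since $(v,v,0)\in\mathcal T$, continuity in $\ell$ shows that $(v,v,\ell)\in\mathcal T$ for every $\ell\in I$. By compactness, there are $\theta<1$ and $\delta>0$ such that $0\le R_k\le\theta$ whenever $\|s_{k-1}\|\le\delta$. For such $k$, (2.4) gives
$$a_{k-1}^2/a_k^2\le\theta^2+a_{k-1}^2/\gamma^2.$$
Fix $\theta'\in(\theta,1)$. Because $a_k\to0$, we have for all large $k$
$$\|s_{k-1}\|\le\delta\ \Longrightarrow\ a_{k-1}\le\theta'a_k. \tag{3.3}$$
If $\|s_{k-1}\|>\delta$, then (2.1) gives $\rho\delta a_{k-1}\le f(x_{k-1})-f(x_k)$. In either case, for large $k$,
$$a_{k-1}\le\theta'a_k+\frac{f(x_{k-1})-f(x_k)}{\rho\delta}.$$
Summing over $k$, and using the boundedness of $a_k$ and $f(x_k)$, we find that $\sum a_k<\infty$. By (3.2), $\sum\|s_k\|<\infty$. Then (3.3) shows that the positive numbers $a_k$ eventually increase, which contradicts $a_k\to0$. □

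## 4. Nonconvergence examples

We work in $R^3$, with standard basis $e_1,e_2,e_3$. By orthogonal invariance, the type of a formula is determined by its restriction to $R^3$. Adding the squares of the remaining variables to $f$ extends each example to $R^n$.

As in [15, 4], we construct the iterates and gradients first and the function afterward. A *state* is a triple $(x,g,u)$ with $\|u\|=1$ and slope $a=-g^Tu\in(0,\|g\|)$. Its *frame* is the rotation matrix with columns $u$, $z$, $u\times z$, where $z$ is the unit vector along the component of $g$ orthogonal to $u$.

A *chain* is a sequence of states $(x_k,g_k,u_k)$ such that

- $s_k=x_{k+1}-x_k$ is a positive multiple of $u_k$;
- $(g_{k-1},g_k,\ell_k)\in\mathcal T$, where $\ell_k=-g_k^Tu_{k-1}/a_{k-1}$;
- $u_k$ is the normalization of the vector $d_k$ in (2.3).

Rigid motions map chains to chains. For a gradient formula, every step of a chain is exact, so Lemma 2.5 applies to both forms. A function $f$ *realizes* a chain if $\nabla f(x_k)=g_k$ and $f(x_k)-f(x_{k+1})\ge\rho\|s_k\|a_k$ for all $k$.

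The first lemma allows us to ignore the requirement that a run begin with a steepest descent step.

**Lemma 4.1.** *Suppose that $f\in C^\infty(R^3)$ realizes an infinite chain $(x_k,g_k,u_k)$, $k\ge1$. Then $f$ can be changed smoothly in a small ball, disjoint from the closure of $\{x_k\}$, so that some run reaches $x_1$ by one exact step and then follows the chain.*

*Proof.* Write $u_1=z-a_1g_1/\|g_1\|^2$ with $0\ne z\perp g_1$, and put $g_0=-a_1z/\|z\|^2$ and $d_0=-g_0$. Since $g_0\perp g_1$, the formula gives
$$d_1=-g_1-\frac{\|g_1\|^2}{\|g_0\|^2}\,g_0=\frac{\|g_1\|^2}{a_1}\,u_1.$$
We have $f(x_k)\le f(x_2)<f(x_1)$ for $k\ge2$, so $x_1$ is isolated in $\{x_k\}$. For small $\lambda_0>0$, the point $x_0=x_1-\lambda_0d_0$ therefore lies outside the closure of $\{x_k\}$. Change $f$ near $x_0$ so that $\nabla f(x_0)=g_0$ and $f(x_0)$ is large enough for (2.1). □

Next we turn one transition with $|R|>1$ into a closed cycle with large gain.

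**Lemma 4.2.** *Suppose that the formula is not of type F, and let $t>0$ and $K>1$. There are vectors $v_0,\dots,v_m\in\operatorname{span}\{e_2,e_3\}$, with $v_0=v_m=te_2$, and transitions $(v_{i-1},v_i,\bar\ell_i)\in\mathcal T$ whose gains $\bar R_i$ satisfy $\bar R_1\cdots\bar R_m\ge K$. If $R$ takes a negative value on $\mathcal T$, the cycle can be chosen so that some $\bar R_i$ is negative.*

*Proof.* In the plane $\operatorname{span}\{e_2,e_3\}$, we can pass from a nonzero vector to any positive multiple of it through an orthogonal vector. Both transitions have $\ell=0$ and gain 1. Call this operation rescaling.

Let $(v,w,\ell)\in\mathcal T$ have gain $R\ne0$. Starting from $te_2$, rescale to length $\|v\|$ and apply a congruent copy of this transition that turns counterclockwise. Rescale to length $\|v\|$ again, apply the mirror copy that turns clockwise, and rescale to length $t$. This block returns to $te_2$ with total gain $R^2$.

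Use one such block for a transition of negative gain, if there is one. Follow it by sufficiently many blocks for a transition with $|R|>1$. □

For such a cycle, let $\varepsilon_i$ be the sign of $\bar R_1\cdots\bar R_i$, so that $\varepsilon_0=\varepsilon_m=1$. The constants implied by $O(\cdot)$ below do not depend on the state.

**Lemma 4.3.** *Fix a cycle as in Lemma 4.2. Every state $(x_0,g_0,u_0)$ with $\|g_0\|=t$, frame $Q$, and sufficiently small slope $a$ can be continued for $m$ steps of arbitrary prescribed positive lengths so that $\ell_i=\bar\ell_i$, $\|g_i\|=\|v_i\|$, and*
$$g_i=Qv_i+O(a),\qquad u_i=\varepsilon_iQe_1+O(a),\qquad a_i=\frac{a(1+O(a))}{|\bar R_1\cdots\bar R_i|}. \tag{4.1}$$
*In particular, the last frame is $Q+O(a)$.*

*Proof.* Relations (4.1) hold for $i=0$. Assume them for $i-1$. Let $z_i$ be the unit vector along the projection of $Qv_i$ onto $u_{i-1}^\perp$, and put
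$$g_i=\big(\|v_i\|^2-\bar\ell_i^{\,2}a_{i-1}^2\big)^{1/2}z_i-\bar\ell_ia_{i-1}u_{i-1}.$$
Then $\ell_i=\bar\ell_i$ and $\|g_i\|=\|v_i\|$. Since $v_i\perp e_1$, we also have $g_i=Qv_i+O(a)$.

By invariance and Lipschitz continuity, $\psi_i=\psi(v_{i-1},v_i,\bar\ell_i)+O(a)$. For small $a$, the new triple is therefore in $\mathcal T$, and $R_i=\bar R_i+O(a)$, where $\bar R_i\ne0$. Now (2.3) gives $u_i=\operatorname{sign}(\bar R_i)u_{i-1}+O(a)$, and (2.4) gives the formula for $a_i$. □

The next lemma provides the U-turn. It is modeled on Powell's observation [14] that the Fletcher–Reeves method can circle the minimizer of a radial quadratic in very short steps. Let $U_\theta$ be the rotation about $e_3$ with $U_\theta e_2=\sin\theta\,e_1+\cos\theta\,e_2$.

**Lemma 4.4.** *Let $(v,v,\ell)\in\mathcal T$ have gain $R_*\ge1$, and put $t=\|v\|$. Let $(x,g,u)$ be a state with $\|g\|=t$, frame $Q$, and sufficiently small slope $a$. For $r\in[1,2]$, put $c=x-rg/t$ and $F(y)=t\|y-c\|$. Then the state can be continued to a chain realized by $F$, with all $\ell_k=\ell$, as follows.*

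(i) *If $R_*>1$, the chain is infinite and stays at distance at least $3/4$ from $c$.*

(ii) *If $R_*=1$ and $\alpha\in[\pi/2,3\pi/2]$, the chain can be stopped at position $c+rQU_\alpha e_2+O(a)$ with frame $QU_\alpha+O(a)$. All its points are within $O(a)$ of the arc $\{c+rQU_\theta e_2:0\le\theta\le\alpha\}$. All its slopes are at most $K_0a$, where $K_0\ge1$ depends only on $\psi$, $v$, and $\ell$.*

*Proof.* We describe one step, marking the new quantities by a plus sign. Define $\phi$ and $\phi'$ in $(-\pi/2,\pi/2)$ by $\sin\phi=a/t$ and $\sin\phi'=\ell\sin\phi$. Move along $u$ by the distance
$$\|s\|=r\cos\phi\,(\tan\phi-\tan\phi')>0.$$
The new point is at distance $r_+=r\cos\phi/\cos\phi'$ from $c$, and $g_+=\nabla F(x_+)$ satisfies $g_+^Tu=-\ell a$. As $a\to0$,
$$\frac{F(x)-F(x_+)}{\|s\|a}=\frac{\cos\phi'-\cos\phi}{\sin\phi\,\sin(\phi-\phi')}\longrightarrow\frac{1+\ell}2\ge\frac{1-\sigma}2>\rho.$$
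Thus the decrease condition holds for small $a$, whatever the radius.

The vector $g_+$ is obtained by rotating $g$ toward $u$ through the angle
$$\omega=\phi-\phi'=(1-\ell)a/t+O(a^3).$$
Hence $\psi(g,g_+,\ell)=\psi(v,v,\ell)+O(a)>0$, and the new triple is in $\mathcal T$. By (2.3), $u_+$ lies in the plane of $g$ and $u$, and its component orthogonal to $g_+$ is a positive multiple of that of $u$. The next step therefore continues the rotation in the same plane and the same sense. By (2.4) and the formula for $r_+$,
$$a_+=a(1+O(a))/R_*,\qquad r_+=r(1+O(a^2)). \tag{4.2}$$

If $R_*>1$, the slopes decrease geometrically and all radii equal $r+O(a^2)$. This proves (i).

If $R_*=1$, then (4.2) gives $|\log(a_+/a)|\le C\omega$ and $|\log(r_+/r)|\le Ca\omega$, with $C$ depending only on $\psi$, $v$, and $\ell$. Put $K_0=e^{2\pi C}$. By induction, as long as the accumulated angle is at most $2\pi$, all slopes lie in $[a/K_0,K_0a]$ and all radii equal $r+O(a)$. Each step then advances the angle by an amount comparable to $a$. Stop when the accumulated angle first reaches or exceeds $\alpha$. In every state, the gradient is radial and the direction is within $O(a)$ of the forward tangent, so (ii) follows. □

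**Theorem 4.5.** *Let (2.2) hold, and consider a regular formula that is not of type F. There is a function $f\in C^\infty(R^3)$, bounded below and with bounded Hessian, and a run on $f$ that satisfies (1.4) and $\inf_k\|g_k\|>0$. If the formula is not of type P either, $f$ can be chosen coercive. For a gradient formula, each $\lambda_k$ is a strict local minimizer of $\lambda\mapsto f(x_k+\lambda d_k)$.*

*Proof.* If $R(v,v,\ell)>1$ for some $(v,v,\ell)\in\mathcal T$, take the chain of Lemma 4.4(i), smooth $F$ inside the ball of radius $1/2$ about $c$, and go to Step 5. Otherwise, one of the following cases occurs.

- **Case A (escape).** The formula is of type P.
- **Case B (reversal).** The gain $R$ takes a negative value.
- **Case C (U-turn).** We have $R\ge0$ on $\mathcal T$, and $R(v,v,\ell)=1$ for some $(v,v,\ell)\in\mathcal T$.

In Cases A and B, choose a cycle from Lemma 4.2 with $t=1$ and $K=4$, containing a negative gain in Case B. In Case C, choose it with $t=\|v\|$ and $K=4K_0$. In Cases A and C, all $\varepsilon_i$ equal 1. Put
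$$\nu_j=e^{-\sqrt j},\qquad\eta_j=j^22^{-j}.$$
These scales are chosen so that $\nu_j$ is smaller than every power of $1/j$, and $\eta_j$ is smaller than every power of $\nu_j$, for large $j$.

*Step 1: a model path.* The model consists of stages indexed by large integers $j$. Stage $j$ has a frame $Q_j$ and points $p_{j,0},\dots,p_{j,m}$ such that $p_{j,i+1}-p_{j,i}$ is a positive multiple of $\varepsilon_iQ_je_1$.

In Case A, let $Q_j$ be the identity and let $p_{j,i}=(jm+i)e_1$.

In Case B, both signs occur among $\varepsilon_0,\dots,\varepsilon_{m-1}$. Hence there are distinct numbers $\tau_0,\dots,\tau_{m-1}$, with $\tau_m=\tau_0$, such that $\tau_{i+1}-\tau_i$ has sign $\varepsilon_i$. Indeed, these inequalities orient the edges of an $m$-cycle without creating a directed cycle. Let $Q_j$ be the identity, and put
$$p_{j,i}=(\tau_i+1/j)e_1\quad(i<m),\qquad p_{j,m}=p_{j+1,0}.$$

In Case C, let $\Gamma_j$ be the circle in $\operatorname{span}\{e_1,e_2\}$ with center $c_j=2(-1)^je_1$ and radius $1+\nu_j$. The path runs clockwise. Stage $j$ first follows the common outer tangent from $p_{j,0}\in\Gamma_j$ to $p_{j,m}\in\Gamma_{j+1}$. It then follows $\Gamma_{j+1}$ through an angle $\alpha_j=\pi+O(\nu_j)$ to $p_{j+1,0}$. For $0<i<m$, the point $p_{j,i}$ lies at the fraction $i/m+1/j$ of the tangent segment. The columns of $Q_j$ are the direction of this segment, its outward normal, and $e_3$. The path approaches a closed curve made of two unit semicircles and two straight sides. Along either side, $Q_j$ is within $O(\nu_j)$ of a fixed frame $\bar Q$.

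*Step 2: a chain close to the model.* Start from any state with gradient norm $t$ and sufficiently small slope. In stage $j$, apply Lemma 4.3 with the step lengths $\|p_{j,i+1}-p_{j,i}\|$, and call the resulting points and gradients $x_{j,i}$ and $g_{j,i}$. In Case C, continue by Lemma 4.4(ii) with $r=1+\nu_{j+1}$ and $\alpha=\alpha_j$, and denote the center of that cone by $\hat c_{j+1}$.

By the choice of $K$, each stage at least halves the slope. The construction can therefore be continued forever, and all slopes in stage $j$ are $O(2^{-j})$.

Let $M_j$ be the rigid motion that takes $p_{j,0}$ and $Q_j$ to the actual position and frame at the start of stage $j$. By Lemmas 4.3 and 4.4, the actual stage is within $O(2^{-j})$ of the image of the model stage under $M_j$. This holds also for the final position and frame. Since $\|p_{j+1,0}\|=O(j)$, the coefficients of $M_{j+1}-M_j$ are $O(j2^{-j})$. Thus $M_j$ converges to a rigid motion $M$, with error $O(j2^{-j})$.

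Apply $M^{-1}$ to the whole chain. We then have
$$x_{j,i}=p_{j,i}+O(\eta_j),\qquad g_{j,i}=Q_jv_i+O(\eta_j). \tag{4.3}$$
In Case C, moreover, $\hat c_j=c_j+O(\eta_j)$, and the set $X_j$ of iterates on the turn about $\hat c_j$ is within $O(\eta_j)$ of the model arc on $\Gamma_j$. This set includes the endpoints $x_{j-1,m}$ and $x_{j,0}$.

We call the iterates that belong to no $X_j$ *vertices*. In Cases A and B, all iterates are vertices.

*Step 3: a background function.* We choose $f_0\in C^\infty(R^3)$ as follows.

In Case A, let
$$f_0(y)=\sum_{k\in\mathbb Z}\chi_0(y-ke_1)\,v_{k\bmod m}^Ty,$$
where $\chi_0$ is smooth, equals 1 near the origin, and is supported in the ball of radius $1/3$. Since $v_i\perp e_1$, this function and all its derivatives are bounded.

In Case B, let $f_0(y)=v_i^Ty$ near $\tau_ie_1$ for $0\le i<m$.

In Case C, let $f_0(y)=t(\|y\mp2e_1\|-1)$ near the closed limiting semicircle with center $\pm2e_1$. Near the point at the fraction $i/m$ of either straight side, $0<i<m$, let $f_0$ be the affine function with gradient $\bar Qv_i$ that vanishes on that side.

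In Cases B and C, these prescriptions concern finitely many disjoint compact sets. Hence $f_0$ exists, and we may take $f_0(y)=\|y\|^2$ outside a large ball.

In all cases, for large $j$, $f_0$ is affine on a ball of fixed radius about each vertex $x_{j,i}$. By (4.3),
$$f_0(x_{j,i})=O(\nu_j),\qquad\nabla f_0(x_{j,i})=g_{j,i}+O(\nu_j). \tag{4.4}$$

*Step 4: corrections.* Let $\nu_{j,i}=\nu_j+(i/m)(\nu_{j+1}-\nu_j)$. On the ball of radius $\delta=j^{-3}$ about a vertex $x_{j,i}$, define
$$H(y)=t\nu_{j,i}+g_{j,i}^T(y-x_{j,i})+\nu_j\|y-x_{j,i}\|^2-f_0(y).$$
By (4.4), $H$ and all its derivatives are $O(\nu_j)$ there. In Case C, on the neighborhood of $X_j$ of radius $\delta=\nu_j^2$, define
$$H(y)=t\|y-\hat c_j\|-t\|y-c_j\|.$$
There $H$ and each of its derivatives are $O(\eta_j)$.

After finitely many stages are discarded, all these neighborhoods are pairwise disjoint. In Case A this is clear. In Cases B and C, a vertex of stage $j$ is at distance at least a constant times $j^{-2}$ from the other vertices with the same limit. The radii of $\Gamma_j$ and $\Gamma_{j+2}$ differ by at least a constant times $\nu_j/\sqrt j$, which is much larger than $\nu_j^2+\eta_j$. The different limiting points and semicircles are disjoint.

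For each neighborhood, choose a smooth cutoff $\chi$ that is supported in it, equals 1 near the corresponding vertex or set $X_j$, and satisfies $\|D^q\chi\|\le C_q\delta^{-q}$. Mollifying an indicator function gives such a cutoff, with $C_q$ depending only on $q$. For each fixed $q$, the $q$th derivatives of $\chi H$ are
$$O(\nu_jj^{3q})\qquad\text{or}\qquad O(\eta_j\nu_j^{-2q}),$$
and both bounds tend to zero. Since the supports are disjoint, the series
$$f=f_0+\sum\chi H$$
converges uniformly together with each of its derivatives. Thus $f$ is smooth, has bounded Hessian, and differs from $f_0$ by a bounded function. It is bounded below in Case A and coercive in Cases B and C.

By construction, $\nabla f$ has the prescribed value at every iterate. Near $X_j$ we have $f(y)=t\|y-\hat c_j\|-t$, so the steps within each turn satisfy the decrease condition by Lemma 4.4. For $0\le i\le m$, we have $f(x_{j,i})=t\nu_{j,i}+O(\eta_j)$. Each of the other steps in stage $j$ therefore reduces $f$ by
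$$\frac tm(\nu_j-\nu_{j+1})+O(\eta_j),$$
which for large $j$ is at least a constant times $\nu_j/\sqrt j$. The required reduction is only $\rho\|s_k\|a_k=O(2^{-j})$. Hence $f$ realizes a tail of the chain.

*Step 5: conclusion.* Lemma 4.1 turns the realized chain into a run. The change in $f$ preserves its lower boundedness, the boundedness of its Hessian, and, where claimed, its coercivity.

The gradient norms in the run take finitely many positive values. The numbers $1+\ell_k\psi_k$ are positive and accumulate only at finitely many positive values, so (2.3) gives (1.4).

For a gradient formula, all steps are exact. Near each iterate reached by a step, $f$ is either a strictly convex quadratic or a cone $t\|y-c\|$ plus a constant. Each of these is strictly convex along a line through the iterate orthogonal to the gradient. Thus every step ends at a strict local minimizer along its line. □

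This completes the proof of Theorem 2.7. The convergence of a regular formula can now be decided by inspecting $\psi$.

**Corollary 4.6.** *Let $n\ge3$ and let (2.2) hold. Say that a formula converges if all its runs satisfy (1.3) under Assumptions 2.1 and 2.2.*

(i) *For $\kappa_1\ge0$ and $\kappa_2\ge1$, the formula*
$$\beta_k=\max\{-\kappa_1\beta_k^{\rm FR},\ \min\{\beta_k^{\rm PR},\kappa_2\beta_k^{\rm FR}\}\}$$
*converges if and only if $\kappa_1=0$, or $\kappa_1\le1$ and $\kappa_2=1$.*

(ii) *The formula $(1-\theta)\beta_k^{\rm FR}+\theta\beta_k^{\rm PR}$ converges if and only if $\theta=0$. Its positive part converges if and only if $\theta\ge0$.*

(iii) *The positive formula $\max\{\beta_k^{\rm FR},\beta_k^{\rm PR}\}$ does not converge.*

(iv) *The formulas $\max\{0,\beta_k^{\rm HS}\}$ and $\max\{0,\beta_k^{\rm LS}\}$ converge, without (1.4). Both can fail if Assumption 2.2 is dropped.*

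*Proof.* The function $h$ takes all real values and vanishes at $v=w$. In (i), the gain has range $[-\kappa_1,\kappa_2]$ and vanishes at $v=w$. In (ii), the gain is $1-\theta+\theta h$ or its positive part. In (iii), it is $\max\{1,h\}$, which is unbounded and equals 1 at $v=w$. In (iv), it is nonnegative, vanishes at $v=w$, and equals 2 at $(v,-v,0)$. Apply Theorem 2.7. □

The same test recovers, in three variables and with Wolfe steps, the two failures found in [4]. It also recovers the failure of the conjugate descent method for $\sigma>0$ [7], since that method has gain $1/(1+\ell)$.

Because the examples for gradient formulas use only exact steps, they apply to many rules outside Definition 2.4.

**Corollary 4.7.** *Let $n\ge3$, $0<\rho<1/2$, and $0\le\sigma<1$. Consider any rule for $\beta_k$ that agrees with a regular gradient formula as long as all steps are exact. If that formula is not of type F, the rule has a run violating (1.3) on a function satisfying Assumption 2.1. If it is of neither type, the function can also be chosen to satisfy Assumption 2.2.*

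*Proof.* Apply Theorem 4.5 with $\sigma=0$. The resulting steps satisfy (2.1) for every $\sigma\ge0$. □

This applies, for instance, to the Dai–Liao formula [5] and to hybrids that mix gradient and direction formulas.

## 5. Discussions

Within the regular class and under (2.2), Theorem 2.7 gives a converse to the theory of Gilbert and Nocedal [11]. The two classical types are the only convergent ones, and they cannot be mixed: a formula that exceeds the type F bound anywhere must satisfy the type P conditions everywhere. The theorem also extends the message of [4] to the whole class. If a regular formula converges under the sufficient descent condition, then it converges under the descent condition alone.

The restriction $n\ge3$ is needed. In the plane, (3.1) and $a_k\to0$ force $g_{k-1}$ and $g_k$ to become collinear, because both become orthogonal to $u_{k-1}$. Take a regular gradient formula that equals FR except when the angle between the gradients is near $\pi/3$, where it is larger. It is of neither type. In a nonconvergent planar run it would eventually coincide with FR, and the proof of Theorem 3.1 would give a contradiction.

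Two questions are not settled here. First, the theorem concerns all steps allowed by the strong Wolfe conditions. As in [4], the local minimizers in our examples need not be the first ones or the global ones along their lines, and a line search restricted to such minimizers might admit more formulas. Second, we have not classified formulas that depend on the step-length, on $\|d_{k-1}\|$, or on earlier iterations. For those, Corollary 4.7 gives a necessary condition when it applies.
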